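# Four doses suffice for discrimination and estimation in nested exponential dose-response models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study locally optimal designs for a family of five nested exponential models used in toxicology. Dette, Pepelyshev, Shpilev and Wong showed that the optimal design for discriminating between one pair of these models is unique and minimally supported. We prove that every design maximizing an increasing function of the $D$- and $D_1$-efficiencies of the whole family has at most four doses, and that the maximizer is unique if the function is quasi-concave. This holds for all nominal parameter values and all dose ranges $[0,T]$. In particular, the maximin discriminating design has exactly four doses, including $0$ and $T$. Its efficiency is at least $1/2$, and this constant is best possible. We also show that five doses suffice for every monotone criterion, and that four do not.

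## 1. Introduction

This paper concerns the number of dose levels needed in an experiment whose data are used first to select a dose-response model and then to fit it. The candidates are the nested exponential models of Slob [14], the largest of which is a four-parameter Weibull model. Four doses are needed to fit that model at all. We ask whether four remain enough when the design must serve several models and several tests at once.

Dette, Pepelyshev, Shpilev and Wong [5, Theorems 2.1–2.3] treated one test at a time, and obtained unique optimal designs supported at Chebyshev points. For several tests they proposed a maximin criterion. They maximized it numerically, adding support points until its value stopped improving, and found four points in every reported case.

Other work on these models includes Han and Chaloner [7] on exponential decay with an asymptote, and Li [12], who proved minimal support of $D$-optimal designs for Gompertz models with two or three parameters. Dette and Pepelyshev [4], Holland-Letz and Kopp-Schneider [8] and Zhai and Fang [17] constructed designs for Weibull-type models under particular criteria.

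The usual route to a support bound for many criteria is a complete class theorem for the Loewner ordering; see Yang [15], Dette and Melas [3], Yang and Stufken [16] and Dette and Schorning [6]. Hu, Yang and Stufken [9] deduced uniqueness of optimal designs under the same hypotheses. This theory gives three points for exponential decay with an asymptote and four for the four-parameter logistic model [15]. For the four-parameter Weibull model, we know of no earlier bound, either for arbitrary criteria or for the maximin criterion of [5], below the ten points given by Carathéodory's theorem.

We determine the best possible bound in both cases. It is four for all increasing combinations of discrimination and $D$-criteria, and five for arbitrary monotone criteria. Thus four-point designs do not in general form a complete class, and the first bound cannot be obtained by that route. We use the classical method of counting zeros in the equivalence theorem [10]. The new ingredients are a linear inequality that discrimination criteria impose on the coefficients of the sensitivity function, and a zero count that exploits it.

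Section 2 describes the models and states the main theorem. Section 3 treats the maximin design, and Section 4 treats arbitrary criteria. Section 5 concludes, and the proofs are in the Appendix.

## 2. Optimal designs for a class of nested dose-response models

Observations at doses $t\in[0,T]$ are independent and normal with constant variance. Their mean is one of

$$\eta=a,\tag{2.1}$$
$$\eta=ae^{-bt},\tag{2.2}$$
$$\eta=ae^{-bt^d},\tag{2.3}$$
$$\eta=a\bigl(c+(1-c)e^{-bt}\bigr),\tag{2.4}$$
$$\eta=a\bigl(c+(1-c)e^{-bt^d}\bigr).\tag{2.5}$$

We fix nominal values $a,b,d>0$ and $c\in[0,1)$. If $d\ne1$, then (2.2) and (2.4) stand for the submodels of (2.3) and (2.5) in which $d$ is held at its nominal value.

Put $x=bt^d$ and $X=bT^d$. A design $\xi$ is a probability measure on $[0,X]$ with support points $x_1<\dots<x_n$ and positive weights $\omega_1,\dots,\omega_n$. With the convention $0\ln0=0$, let

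$$f(x)=(e^{-x},\ xe^{-x},\ xe^{-x}\ln x,\ 1)^\top,\qquad M(\xi)=\int ff^\top d\xi .$$

The partial derivatives of (2.2)–(2.5) with respect to their parameters span, respectively,

$$V_2=\langle f_1,f_2\rangle,\quad V_3=\langle f_1,f_2,f_3\rangle,\quad V_4=\langle f_1,f_2,f_4\rangle,\quad V_5=\langle f_1,f_2,f_3,f_4\rangle .$$

Up to congruences that do not depend on $\xi$, the information matrices of these models are the corresponding principal submatrices $M_2,\dots,M_5$ of $M$. All designs are equally good for (2.1).

### 2.1. Criteria for discrimination and estimation

For $i=1,\dots,4$, define

$$\phi_i(\xi)=\min_{u\in W_i}\int(v_i-u)^2\,d\xi,\tag{2.6}$$

where $v_i$, $W_i$ and $m_i=1+\dim W_i$ are as follows.

| $i$ | Models compared | Parameter | $v_i$ | $W_i$ | $m_i$ |
|---|---|---|---|---|---|
| 1 | (2.3), (2.2) | $d$ | $f_3$ | $V_2$ | 3 |
| 2 | (2.4), (2.2) | $c$, at $c=0$ | $1-f_1$ | $V_2$ | 3 |
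| 3 | (2.5), (2.3) | $c$ | $1-f_1$ | $\langle c+(1-c)f_1,f_2,f_3\rangle$ | 4 |
| 4 | (2.5), (2.4) | $d$ | $f_3$ | $V_4$ | 4 |

The asymptotic variance of the estimator of the listed parameter in the larger model is proportional to $1/\phi_i$. These are the $D_1$-criteria of [5].

We add $\phi_0=(\det M_2)^{1/2}$, with $m_0=2$, and write $\phi=(\phi_0,\dots,\phi_4)$. Each $\phi_i$ is a concave, upper semicontinuous function of $M$. By the Schur complement formula, the $D$-criteria of models (2.2)–(2.5) are

$$\phi_0,\qquad(\phi_0^2\phi_1)^{1/3},\qquad(\phi_0^2\phi_2)^{1/3},\qquad(\phi_0^2\phi_2\phi_4)^{1/4}.\tag{2.7}$$

Let $U=\langle1,x,x\ln x\rangle$, and let $\ell(p)$ be the coefficient of $x\ln x$ in $p\in U$. The first lemma describes the residuals in (2.6).

**Lemma 2.1.** *Let $1\le i\le4$. Then $\phi_i(\xi)>0$ if and only if $n\ge m_i$. In that case the minimizing residual $g_i=v_i-u$ is unique and has the following properties.*

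*(i) If $x_1>0$, then $g_i^2$ is strictly decreasing on $[0,x_1]$.*

*(ii) If $i\ge2$, then $g_i=\alpha(1-e^{-x}\pi)$, where $\alpha\neq0$, $\pi\in U$, $\ell(\pi)\ge0$, and $\pi'(z)>e^z$ for some $z\in(0,X)$.*

### 2.2. Support and uniqueness of optimal designs

Write $Z_+(h)$ for the number of zeros of $h$ in $(0,\infty)$, counted with multiplicity. Put $Z(h)=Z_+(h)+1$ if $h(0)=0$, and $Z(h)=Z_+(h)$ otherwise.

Let $\mathcal Q$ be the six-dimensional space of quadratic forms in $(1,x,x\ln x)$. The equivalence theorem leads to functions

$$h(x)=\kappa e^{2x}+e^xp(x)-Q(x),\qquad \kappa\in\mathbb R,\quad p\in U,\quad Q\in\mathcal Q.\tag{2.8}$$

Throughout, $q$ denotes the coefficient of $x^2\ln^2x$ in $Q$. The functions (2.8) form a space of dimension ten, so some have nine zeros. The next lemma gives conditions under which there are fewer.

**Lemma 2.2.** *Suppose that*

$$q\ge0,\qquad\ell(p)\ge0,\qquad p'(e)+2\kappa>0.\tag{2.9}$$

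*Then $Z(h)\le7$. If also $\kappa\ge0$, then $Z(h)\le6$.*

Call $G:[0,\infty)^5\to\mathbb R$ *increasing* if $G(u)>G(v)$ whenever $u_i>v_i$ for all $i$. Such a function need not depend on all of its arguments. Our main result is the following.

**Theorem 2.1.** *Let $G$ be continuous and increasing. For all $a,b,d,T>0$ and $c\in[0,1)$, the criterion $G(\phi(\xi))$ attains its maximum, and the following statements hold.*

*(i) Every optimal design has at most four support points, one of which is the dose $0$. If it has four, then the dose $T$ is also a support point.*

*(ii) If $G$ depends only on $(\phi_0,\phi_1)$, or only on $(\phi_0,\phi_2)$, then every optimal design has at most three support points.*

*(iii) If $G$ is quasi-concave, then the optimal design is unique.*

Taking $G$ to be a single coordinate gives the uniqueness and support sizes in Theorems 2.1 and 2.3 of [5], and in Theorem 2.2 of [5] at $c=0$.

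An efficiency is a criterion divided by its maximum over all designs. The expressions (2.7) are concave and increasing in $\phi$, which gives the following consequence.

**Corollary 2.1.** *Take any nonempty collection of the four $D$-efficiencies and four $D_1$-efficiencies above. Their minimum is maximized by a unique design, and so is each of their geometric means with positive weights. If the collection contains an efficiency for model (2.5), this design has exactly four support points, including $0$ and $T$.*

## 3. Maximin discriminating designs and their efficiencies

Let $c=0$, so that $W_3=V_3$, and put $\phi_i^*=\max_\xi\phi_i(\xi)$. The maximin problem of [5, (3.1)] is

$$\mu(X)=\max_\xi\ \min_{1\le i\le4}\ \frac{\phi_i(\xi)}{\phi_i^*}.$$

The computations in [5, Table 3] give values between $0.68$ and $0.73$ for five choices of $X\le3$. The next theorem gives the exact worst case.

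**Theorem 3.1.** *For every $X>0$, the maximin design is unique and has exactly four support points, including the doses $0$ and $T$. Moreover,*

$$\mu(X)\ge\tfrac12\quad\text{for all }X>0,\qquad\lim_{X\to\infty}\mu(X)=\tfrac12 .$$

*The weight of the maximin design at the dose $T$ tends to $1/2$ as $X\to\infty$.*

The lower bound comes from a standard determinant argument, in the spirit of Atwood [1]. The proof that it cannot be improved uses Theorem 2.1.

## 4. Designs for arbitrary optimality criteria

We say that $\zeta$ *dominates* $\xi$ if $M(\zeta)\succeq M(\xi)$ in the Loewner ordering. Then $\zeta$ is at least as good as $\xi$ in all five models, under every monotone criterion. For such criteria (2.9) may fail, and we use a weaker count.

**Lemma 4.1.** *If $q>0$ in (2.8), then $Z(h)\le10$. If also $\kappa\le0$, then $Z(h)\le9$.*

**Theorem 4.1.** *(i) For every $X>0$, every design is dominated by a design with at most five support points.*

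*(ii) For every sufficiently large $X$, there is a set $S\subset[0,X]$ of five points such that each design $\xi$ with support $S$ is dominated only by itself. Moreover, $\xi$ is the unique minimizer of $\operatorname{tr}(LM^{-1})$ for some positive definite matrix $L$.*

Thus the de la Garza phenomenon, which holds for the four-parameter logistic model [15, Theorem 7], fails for model (2.5).

## 5. Conclusions

For selecting and fitting one of the models (2.1)–(2.5) under $D$- and $D_1$-criteria, it is enough to use a control group, the highest dose and two intermediate doses. The search for an optimal design therefore involves five variables: two doses and three weights. In particular, the restriction to four points suggested by the computations in [5] loses nothing, whatever the parameter values. For other objectives a fifth dose can be necessary, but a sixth never is.

All these results concern local optimality with common nominal values of $b$ and $d$. We have not determined the smallest $X$ at which some criterion requires five doses.

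## Appendix: Proofs

We repeatedly use Rolle's theorem in the forms

$$Z(h)\le Z_+(h')+1,\qquad Z_+(h)\le Z_+(h'-\lambda h)+1\quad(\lambda\in\mathbb R).$$

If $h\ge0$ on $[0,X]$ and $h$ vanishes at $n$ points of this interval, then

$$Z(h)\ge2n-2,\qquad\text{and}\qquad Z(h)\ge2n-1\ \text{ if }h(x)>0\text{ for large }x.\tag{A.1}$$

Indeed, interior zeros are multiple. In the second case, a simple zero at $X$ must be followed by another zero.

### A.1. Proof of Lemma 2.1

A space of dimension $m$ is a Chebyshev space if its nonzero elements have at most $m-1$ distinct zeros in $[0,\infty)$. For $p\in U$,

$$(\alpha e^x+p)''=\alpha e^x+\ell(p)/x .$$

Since $xe^x$ has positive derivative, nonzero elements of $V_5$ satisfy $Z\le3$. Nonzero elements of $V_3$ and $V_4$ satisfy $Z\le2$, and those of $V_2$ satisfy $Z\le1$.

The space $W_3$ is also a Chebyshev space. Its elements are $e^{-x}u$ with

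$$u=\alpha(ce^x+1-c)+a_1x+a_2x\ln x .$$

If $\alpha=0$ and $u\not\equiv0$, there is at most one positive zero. If $\alpha\ne0$, then $u(0)\ne0$, and the power series of $e^x$ shows that $u/(\alpha x)$ is strictly convex in $\ln x$. In both cases there are at most two zeros.

It follows that $\phi_i(\xi)=0$ for $n<m_i$, by interpolation. For $n\ge m_i$, the residual $g_i$ is unique and does not vanish identically on the support.

Assume $n\ge m_i$ and put $y_j=\omega_jg_i(x_j)$. Then $\sum_jy_ju(x_j)=0$ for all $u\in W_i$, so at least $m_i$ of the $y_j$ are nonzero. We claim that the nonzero terms change sign at least $m_i-1$ times.

Otherwise, they can be divided into $m_i-1$ consecutive nonempty blocks $B$, each of constant sign. The functionals $u\mapsto\sum_{j\in B}|y_j|u(x_j)$ are then linearly dependent on $W_i$. But their determinant is a positive combination of Chebyshev determinants, all of the same strict sign. This is a contradiction.

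Hence $g_i$ has $m_i-1$ distinct zeros in $(x_1,x_n)$. By the bounds on $Z$, these zeros are simple and there are no others.

(i) The function $e^xg_i'$ belongs to $\langle1,x,(1-x)\ln x\rangle$. The last generator is strictly concave, so $g_i'$ has at most two positive zeros. For $i=2$ it has at most one, because $e^xg_2'$ is affine. Rolle's theorem places that many zeros of $g_i'$ to the right of the first zero of $g_i$; for $i=1$ we also use $g_1(\infty)=0$. Thus $g_i$ is strictly monotone up to its first zero, which proves (i).

(ii) The coefficient $\alpha$ of $f_4$ in $g_i$ is nonzero, since otherwise $g_i$ would be an element of $V_2$ or $V_3$ with too many zeros. The function $e^x-\pi=e^xg_i/\alpha$ is positive for large $x$. Its derivative is therefore negative at its second largest zero $z$, that is, $\pi'(z)>e^z$. For $i=2$ we have $\ell(\pi)=0$. For $i=3,4$, the second derivative $e^x-\ell(\pi)/x$ has a zero, so $\ell(\pi)>0$. ∎

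### A.2. Proof of Lemma 2.2

Put $\tau=p'(e)$, so that $p=p(0)+\tau x+\ell(p)(x\ln x-2x)$. Let $\mathcal Lh=(x^2h''')''$, and put

$$N=x^2+4x+2,\qquad B=x^3+9x^2+18x+6 .$$

Differentiation gives

$$\mathcal Le^{2x}=16(2x^2+4x+1)e^{2x},\qquad\mathcal Le^x=Ne^x,\qquad\mathcal L(xe^x)=Be^x,$$

$$\mathcal L(xe^x\ln x)=(B\ln x+5x^2+26x+20)e^x,\qquad\mathcal LQ=4q/x .$$

Therefore

$$H:=\frac{\mathcal Lh}{Ne^x}=16\kappa E+p(0)+\tau\beta+\ell(p)R+qJ,$$

where

$$E=e^xr,\qquad r=2-\frac{4x+3}{N},\qquad\beta=\frac BN=x+5-\frac{4x+4}{N},$$

$$R=(\ln x-2)\beta+\gamma,\qquad\gamma=5+\frac{6x+10}{N},\qquad J=-\frac{4}{xe^xN}.$$

By Rolle's theorem, $Z(h)\le Z_+(H')+6$.

We will show that

$$E'>\tfrac32\ \text{ and }\ E''>0\ \text{ on }(0,\infty),\qquad E''>E'\ \text{ on }[1,\infty),\tag{A.2}$$

and that each $F\in\{\beta,R,J\}$ satisfies

$$F'>0\ \text{ on }(0,\infty),\qquad F''<0\ \text{ on }(0,1],\qquad F''<F'\ \text{ on }[1,\infty).\tag{A.3}$$

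*The function $E$.* We have

$$r'=\frac{4x^2+6x+4}{N^2},\qquad r''=-\frac{8x^3+18x^2+24x+20}{N^3}.$$

For $x>0$, it follows that $r>r(0)=1/2$ and

$$2r'+r''=\frac{8x^4+36x^3+54x^2+32x-4}{N^3}>-\frac12 .$$

Hence $E''=e^x(r+2r'+r'')>0$, and $E'>E'(0)=3/2$. Finally,

$$E''-E'=e^x\,\frac{4x^4+14x^3+18x^2+4x-12}{N^3}$$

is positive for $x\ge1$. This proves (A.2).

*The functions $\beta$ and $J$.* We have

$$\beta'=1+\frac{4(x^2+2x+2)}{N^2},\qquad\beta''=-\frac{8(x^3+3x^2+6x+6)}{N^3}.$$

So $\beta$ satisfies (A.3), and $\beta'\le\beta'(0)=3$. Both roots of $N$ are real and negative, so $\ln(-J)$ has negative first derivative and positive second derivative. Hence $J'>0$ and $J''<0$.

*The function $R$.* We have

$$\gamma'=-\frac{6x^2+20x+28}{N^2},\qquad\gamma''=\frac{12x^3+60x^2+168x+184}{N^3}.$$

Use $\ln x-2\ge-(1+1/x)$ together with $\beta'>0>\beta''$. For all $x>0$, this gives

$$R'\ge-\Bigl(1+\frac1x\Bigr)\beta'+\frac\beta x+\gamma'=\frac{4x^3+18x^2+28x-4}{N^2}$$

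and

$$\begin{aligned}R''&\le-\Bigl(1+\frac1x\Bigr)\beta''+\frac{2\beta'}x-\frac\beta{x^2}+\gamma''\\&=\frac{x^7+7x^6+26x^5+18x^4-4x^3+28x^2-72x-24}{x^2N^3}.\end{aligned}$$

For $x\le1$, the last numerator is at most $80x-72x-24<0$. For $x\ge1$,

$$N^3R'\ge N(4x^3+18x^2+24x)=4x^5+34x^4+104x^3+132x^2+48x,$$

whereas

$$N^3R''\le x^5+7x^4+26x^3+18x^2+28 .$$

So $R'>\max(0,R'')$ on $[1,\infty)$. Concavity on $(0,1]$ gives $R'\ge R'(1)>0$ there. This completes the proof of (A.3).

*Conclusion.* If $\kappa\ge0$, then $16E'\ge8\beta'$ and (2.9) give

$$H'\ge(8\kappa+\tau)\beta'>0 .$$

Hence $Z(h)\le6$.

If $\kappa<0$, then $\tau>0$ by (2.9). By (A.2) and (A.3), $F''/F'<E''/E'$ on $(0,\infty)$ for each $F\in\{\beta,R,J\}$. Thus each $F'/E'$ has negative derivative, and so does $H'/E'$. Therefore $Z_+(H')\le1$ and $Z(h)\le7$. ∎

### A.3. Proof of Theorem 2.1

*Step 1: reduction to linear criteria.* By continuity, $G$ is nondecreasing in each argument. So $G\circ\phi$ is upper semicontinuous on the compact set of information matrices, and an optimal design exists.

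Let $\xi'$ and $\xi''$ be optimal, and suppose that either $\xi'=\xi''$ or $G$ is quasi-concave. Then $u=(\phi(\xi')+\phi(\xi''))/2$ satisfies $G(u)\ge\max G\circ\phi$. Hence the convex set

$$\{v\in\mathbb R^5:\ v\le\phi(\zeta)\text{ coordinatewise for some design }\zeta\}$$

is disjoint from $u+(0,\infty)^5$. Separation gives a nonzero vector $\lambda\ge0$ with $\lambda^\top\phi(\zeta)\le\lambda^\top u$ for all $\zeta$. Both $\xi'$ and $\xi''$ therefore maximize $\Phi=\lambda^\top\phi$. This is the familiar passage to a compound criterion; compare [2].

If $G$ depends on only some coordinates, we separate in those coordinates, and the other $\lambda_i$ are zero. It thus suffices to prove the theorem for $\Phi$. We scale $\lambda$ so that $\max\Phi=1$.

*Step 2: the sensitivity function.* Let $\xi$ maximize $\Phi$ and have $n$ support points. Put

$$I=\{i:\lambda_i>0,\ m_i\le n\}.$$

The terms of $\Phi$ outside $I$ are nonnegative and vanish at $\xi$. So $I$ is nonempty, and $\xi$ also maximizes $\sum_{i\in I}\lambda_i\phi_i$.

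For $i\in I$, the derivative of $\phi_i$ at $\xi$ towards the point mass at $x$ is $\psi_i(x)-\phi_i(\xi)$, where

$$\psi_0(x)=\frac1{2\phi_0(\xi)}\sum_j\omega_je^{-2x_j}(x-x_j)^2e^{-2x},\qquad\psi_i=g_i^2\quad(i\ge1).$$

The function $\psi=\sum_{i\in I}\lambda_i\psi_i$ has $\int\psi\,d\xi=1$. Optimality therefore gives

$$\psi\le1\ \text{ on }[0,X],\qquad\psi(x_j)=1\quad(j=1,\dots,n).\tag{A.4}$$

If $x_1>0$, then Lemma 2.1(i) and the formula for $\psi_0$ give $\psi(0)>\psi(x_1)$, contrary to (A.4). Hence $x_1=0$.

Write $\psi=\sum_k\chi_k^2$, where each $\chi_k$ is a multiple of some $g_i$ or of some $(x-x_j)e^{-x}$. Write $\chi_k=\alpha_k-e^{-x}p_k$ with $p_k\in U$. If $\alpha_k\ne0$, then $p_k=\alpha_k\pi_k$, with $\pi_k$ as in Lemma 2.1(ii).

The function $h=e^{2x}(1-\psi)$ has the form (2.8), with

$$\kappa=1-\sum_k\alpha_k^2,\qquad p=2\sum_{\alpha_k\ne0}\alpha_k^2\pi_k,\qquad q=\sum_k\ell(p_k)^2 .$$

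In particular, $q\ge0$, $\ell(p)\ge0$ and

$$p'(e)+2\kappa=2+2\sum_{\alpha_k\ne0}\alpha_k^2\bigl(\pi_k'(e)-1\bigr).\tag{A.5}$$

*Step 3: the expression (A.5) is positive.* Let $\pi$ and $z$ be as in Lemma 2.1(ii). If $z\le e$, convexity gives $\pi'(e)\ge\pi'(z)>1$. This settles the case $X\le e$, so assume $X>e$.

If $z>e$, put $y=\ln(z/e)$ and $s=z-e\ge ey$. Since $s+s^3/6\ge0.8s^2$ for $s\geq 0$, we have $e^s\ge1+1.3s^2$. Using $e^e>15$, we obtain

$$e^z\ge15(1+1.3e^2y^2)\ge1+140y^2 .$$

Now $\pi'(e)=\pi'(z)-\ell(\pi)y\ge1+140y^2-\ell(\pi)y$. Minimizing over $y$ gives

$$\pi'(e)\ge1-\ell(\pi)^2/560 .$$

This inequality also holds when $z\le e$. So (A.5) is at least $2(1-q/560)$.

It remains to bound $q$. Let $\delta=\ln2$, so that $3\delta<e<X$. The functional

$$\Lambda g=8g(3\delta)-16g(2\delta)+10g(\delta)-2g(0)$$

annihilates $V_4$, and $\Lambda f_3=-\delta\ln(256/27)$. Thus

$$\Lambda\chi_k=\delta\ln(256/27)\,\ell(p_k),\qquad\text{where }\ \delta\ln(256/27)>1.55 .$$

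By (A.4), the vector $(\chi_k(x))_k$ has Euclidean norm at most $1$ on $[0,X]$. The triangle inequality yields $\sqrt q\le36/1.55$, so $q<540$. This proves (2.9).

*Step 4: the support.* Lemma 2.2 and (A.1) give $2n-2\le7$, so $n\le4$.

Suppose that $n=4$ and $x_4<X$. Then $Z(h)\ge7$. By Lemma 2.2, $\kappa<0$, and the only positive zeros of $h$ are the double zeros $x_2,x_3,x_4$. Hence $h\ge0$ on $(0,\infty)$, which contradicts $\kappa<0$. This proves (i).

The following three cases give smaller bounds.

- If $I\subset\{0,1\}$, then $\kappa=1$. So $2n-1\le6$ and $n\le3$.
- If $I\subset\{0,2\}$, then $h$ is a nonzero element of $\langle1,x,x^2,e^x,xe^x,e^{2x}\rangle$. So $Z(h)\le5$ and $n\le3$.
- If $I=\{0\}$, then $h\in\langle1,x,x^2,e^{2x}\rangle$. So $Z(h)\le3$ and $n=2$.

The first two cases prove (ii).

*Step 5: uniqueness.* Let $\xi'$ and $\xi''$ maximize $\Phi$. Their average $\xi$ also does, and we apply Steps 2–4 to it. Write $\xi'=(1+\rho)\xi$ and $\xi''=(1-\rho)\xi$, where $\rho$ is a function on the support of $\xi$ with $\int\rho\,d\xi=0$. It suffices to show that $\rho$ is constant.

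Concavity forces $\phi_i(\xi)=(\phi_i(\xi')+\phi_i(\xi''))/2$ for every $i\in I$. For $i\ge1$, this means that $g_i$ attains the minimum in (2.6) for $\xi'$ as well. Taking orthogonal complements in $L^2(\xi)$, we get

$$g_i\in W_i^\perp,\qquad\rho g_i\in W_i^\perp\qquad(i\in I,\ i\ge1).\tag{A.6}$$

By Step 4, one of the following cases occurs.

(a) $I=\{0\}$ and $n=2$. On two fixed points, $\phi_0$ is proportional to $\sqrt{\omega_1(1-\omega_1)}$. This is strictly concave, so $\xi'=\xi''$.

(b) $m_i=n$ for some $i\in I$ with $i\ge1$. Then $W_i^\perp$ is spanned by $g_i$, which vanishes at no support point by the proof of Lemma 2.1. So $\rho$ is constant by (A.6).

(c) $n=4$ and $\{1,2\}\subset I$. Restriction to the support is injective on $V_5$, so $g_1$ and $g_2$ span $V_2^\perp$. By (A.6), multiplication by $\rho$ preserves $V_2^\perp$. Being self-adjoint, it also preserves $V_2$. Applying it once and twice to $e^{-x}$ shows that both $\rho$ and $\rho^2$ are affine on the four support points. Hence $\rho$ is constant. ∎

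### A.4. Proof of Theorem 3.1

The first assertion is a case of Corollary 2.1.

For the lower bound, define the nonnegative definite $2\times2$ matrix $C(\zeta)$ by

$$y^\top C(\zeta)y=\min_{u\in V_2}\int(y_1f_3+y_2-u)^2\,d\zeta .$$

Then $\phi_1=C_{11}$ and $\phi_2=C_{22}$, while $\phi_3$ and $\phi_4$ are the minima of $y^\top Cy$ subject to $y_2=1$ and $y_1=1$, respectively. The map $C$ is concave in the Loewner ordering.

Let $\xi^\circ$ maximize $\det C=\phi_2\phi_4$. For every design $\zeta$ and $0\le\varepsilon\le1$,

$$\det\bigl((1-\varepsilon)C(\xi^\circ)+\varepsilon C(\zeta)\bigr)\le\det C(\xi^\circ).$$

Differentiating at $\varepsilon=0$ gives $\operatorname{tr}\bigl(C(\xi^\circ)^{-1}C(\zeta)\bigr)\le2$. Hence $C(\zeta)\preceq2C(\xi^\circ)$, and all four efficiencies of $\xi^\circ$ are at least $1/2$.

For the limit, let $\xi$ be the maximin design, with support $0=x_1<x_2<x_3<x_4=X$. Let $\pi\in U$ interpolate $e^x$ at $x_1,x_2,x_3$. The difference $e^x-\pi$ has no further zero, so $\pi(X)<e^X$. Its second derivative vanishes somewhere, so $\pi$ is convex. Since $\pi(x_3)>\pi(x_2)>0$, it follows that $\pi(X)>0$. Therefore

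$$\phi_3(\xi)\le\int(1-e^{-x}\pi)^2\,d\xi\le\omega_4 .$$

We use the following observation twice. If $u_X\in V_3$ stays bounded at $0,1,2$ as $X\to\infty$, then its coefficients stay bounded, and so $u_X(X)\to0$.

First fix $\varepsilon\in(0,1/3)$. Consider the design with weight $\varepsilon$ at each of $0,1,2$ and weight $1-3\varepsilon$ at $X$. The least-squares approximation $u_X\in V_3$ to the constant $1$ satisfies $|1-u_X|\le\varepsilon^{-1/2}$ at $0,1,2$. Hence $\liminf\phi_3^*\ge1-3\varepsilon$. Since $\varepsilon$ is arbitrary,

$$\phi_3(\xi)/\phi_3^*\le\omega_4+o(1).$$

Next, let $g$ be the residual $g_1$ of the $\phi_1$-optimal design, and put $u_X=g/\sqrt{\phi_1^*}\in V_3$. By (A.4), $|u_X|\le1$ on $[0,X]$. Hence

$$\phi_1(\xi)/\phi_1^*\le\int u_X^2\,d\xi\le1-\omega_4+o(1).$$

Thus $1/2\le\mu(X)\le\min(\omega_4,1-\omega_4)+o(1)$, which proves both limits. ∎

### A.5. Proof of Lemma 4.1

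We use Descartes' rule for Laplace transforms [13, Part V]. If $F(x)=\int e^{\lambda x}\,d\nu(\lambda)$ converges absolutely for $x>0$, and the nonzero signed measure $\nu$ has $k$ sign changes, then $Z_+(F)\le k$.

Write $\partial=d/dx$. We have

$$(\partial-1)^2(e^xp)=\ell(p)\frac{e^x}x=\ell(p)\int_{-\infty}^1e^{\lambda x}\,d\lambda .$$

Also, $Q'''-4q(\ln x)/x$ is a linear combination of $x^{-1}$ and $x^{-2}$, and

$$\int_0^\infty e^{-sx}\ln s\,ds=\frac{\Gamma'(1)-\ln x}{x}.$$

So there are constants $k_0,k_1$ such that

$$-Q'''=\int_0^\infty e^{-sx}(k_0+k_1s+4q\ln s)\,ds .$$

Consequently,

$$\partial^3(\partial-1)^2h=8\kappa e^{2x}+\ell(p)\int_0^1\lambda^3e^{\lambda x}\,d\lambda+\int_0^\infty(1+s)^2\theta(s)e^{-sx}\,ds,$$

where

$$\theta(s)=k_0+k_1s+4q\ln s-\ell(p)\frac{s^3}{(1+s)^2},\qquad s^2\theta''(s)=-4q-6\ell(p)\frac{s^3}{(1+s)^4}.$$

If $\ell(p)\ge0$, then $\theta$ is strictly concave and changes sign at most twice. The representing measure then has at most four sign changes.

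Suppose that $\ell(p)<0$. The function $s^3/(1+s)^4$ increases on $(0,3)$ and decreases afterwards. So $\theta''$ has at most two zeros, and $\theta$ has at most four. Since $\theta(0+)=-\infty$, the density is negative on both sides of $\lambda=0$. The atom at $\lambda=2$ adds a sign change only if $\kappa>0$.

In all cases there are at most five sign changes, and at most four if $\kappa\le0$. Five applications of Rolle's theorem complete the proof. ∎

### A.6. Proof of Theorem 4.1

(i) If $M(\xi)$ is singular, then $\xi$ has at most three support points. Otherwise, put

$$\tilde M(\zeta)=M(\xi)^{-1/2}M(\zeta)M(\xi)^{-1/2}.$$

For each integer $k\ge1$, let $\zeta_k$ minimize $\operatorname{tr}\tilde M(\zeta)^{-k}$. Differentiation towards point masses gives $f^\top Af\le1$ on $[0,X]$, with equality on the support of $\zeta_k$, where

$$A=\frac{M(\xi)^{-1/2}\tilde M(\zeta_k)^{-k-1}M(\xi)^{-1/2}}{\operatorname{tr}\tilde M(\zeta_k)^{-k}}$$

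is positive definite.

The function $h=e^{2x}(1-f^\top Af)$ has the form (2.8), with $q=A_{33}>0$. By (A.1), six support points would give $Z(h)\ge10$, and $Z(h)\ge11$ if $\kappa>0$. Lemma 4.1 excludes this, so $\zeta_k$ has at most five support points.

Comparison with $\xi$ gives $\operatorname{tr}\tilde M(\zeta_k)^{-k}\le4$, and hence $M(\zeta_k)\succeq4^{-1/k}M(\xi)$. The designs with at most five points form a compact set, and any limit point of $(\zeta_k)$ dominates $\xi$.

(ii) We construct a function (2.8), with $Q$ a positive definite form, that is nonnegative on $[0,X]$ and has five distinct zeros there.

*Step 1: three contact points.* By Theorem 2.1, a $D$-optimal design for model (2.3) on $[0,Y]$ has three support points, including $0$. Its weights are therefore equal. The vector $(f_1,f_2,f_3)$ is bounded and tends to zero at infinity. So $\det M_3\to0$ uniformly over three-point designs containing $Y$, as $Y\to\infty$. We may thus fix $Y$ so large that it is not a support point.

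Write the support as $z_0/2<z_1/2<z_2/2$, with $z_0=0$. Let $L_0,L_1,L_2\in U$ be the Lagrange basis at $z_0,z_1,z_2$, and put

$$Q_0=\sum_{j=0}^2e^{z_j}L_j^2 .$$

This is a positive definite form. Since $U$ is invariant under dilation, the Kiefer–Wolfowitz inequality [11], evaluated at $x/2$, reads $Q_0(x)\le e^x$ for $x\in[0,2Y]$. Hence $e^x-Q_0$ vanishes at $0$ and has multiple zeros at $z_1$ and $z_2$.

The coefficient of $x\ln x$ in $Q_0$ is $2\ell(L_0)$. It is positive, because a function taking the values $1,0,0$ at $z_0,z_1,z_2$ cannot be concave.

*Step 2: two further contact points.* For large $X$, put $y=X-1$ and

$$\sigma(x)=1-\frac xy+\frac xy\ln\frac xy .$$

Then $\sigma\in U$, $\sigma(y)=\sigma'(y)=0$ and $\sigma(X)\sim1/(2y^2)$.

For a function $F$, let $PF\in\langle1,x-y,e^{x-y}\rangle$ match the values $F(y)$, $F'(y)$ and $F(X)$. Its three coefficients are fixed linear combinations of these values. The coefficient of $e^{x-y}$ is

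$$\frac{F(X)-F(y)-F'(y)}{e-2}.$$

For $Q\in\mathcal Q$, define

$$h=e^x\bigl(\sigma-P\sigma+P(e^{-x}Q)\bigr)-Q .$$

This has the form (2.8), and $h(y)=h'(y)=h(X)=0$. As $X\to\infty$, we have $\sigma-P\sigma\to1$ and $P(e^{-x}Q)\to0$, coefficientwise in the basis $1,x,x\ln x,e^x$. The second limit is uniform for bounded $Q$.

Take $Q=Q_0+Q_1$ with $Q_1\in\langle1,x,x^2,x\ln x,x^2\ln x\rangle$. The conditions

$$h(0)=h(z_1)=h'(z_1)=h(z_2)=h'(z_2)=0$$

form a square linear system for $Q_1$. As $X\to\infty$, it converges to the homogeneous system

$$Q_1(0)=Q_1(z_1)=Q_1'(z_1)=Q_1(z_2)=Q_1'(z_2)=0 .$$

This limiting system is nonsingular, because $x^2Q_1'''$ is affine and so $Z(Q_1)\le4$ for $Q_1\not\equiv0$. For large $X$, the original system therefore has a solution, and $Q_1\to0$.

For this solution and large $X$, the form $Q$ is positive definite, and

$$(e-2)e^y\kappa=-\sigma(X)+O(y^3e^{-y})<0 .$$

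As $x\downarrow0$, we have $h(x)=k_X\,x\ln x+O(x)$, where $k_X\to-2\ell(L_0)<0$ as $X\to\infty$. So $h$ is positive just to the right of $0$ and negative for large $x$. Hence $Z_+(h)$ is odd.

By construction $Z_+(h)\ge7$, and Lemma 4.1 gives $Z_+(h)\le8$. Thus $Z_+(h)=7$. It follows that $h\ge0$ on $[0,X]$, with zero set

$$S=\{0,z_1,z_2,X-1,X\}.$$

*Step 3: the designs.* Since $Q$ is positive definite, for a sufficiently large constant $K$ we can write

$$K-e^{-2x}h=f^\top Af$$

with $A$ positive definite. Every design $\zeta$ then satisfies $\operatorname{tr}AM(\zeta)\le K$, with equality exactly when its support lies in $S$.

Let $\xi$ have support $S$, and suppose that $\zeta$ dominates $\xi$. Then $\operatorname{tr}AM(\zeta)=\operatorname{tr}AM(\xi)=K$. So $M(\zeta)=M(\xi)$, and $\zeta$ is supported in $S$.

For each point of $S$, there is a product of two elements of $V_3$ that vanishes at the other four points but not at that one. Its integral is determined by $M$. Hence the weights of $\zeta$ and $\xi$ agree, and $\zeta=\xi$.

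Finally, put $L=M(\xi)AM(\xi)$. The function $M\mapsto\operatorname{tr}(LM^{-1})$ is strictly convex, and its gradient at $M(\xi)$ is $-A$. Since $\operatorname{tr}A\bigl(M(\zeta)-M(\xi)\bigr)\le0$ for all $\zeta$, its unique minimizer among information matrices is $M(\xi)$. We have just shown that this matrix determines $\xi$. ∎
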